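# Global and Adaptive Characterizations of Arbitrage-Free Data Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep and Koutris characterized arbitrage-free query prices as monotone and subadditive functions over certain join-semilattices. We strengthen this result for both of their pricing schemes.

For answer-dependent prices, we replace their separate condition for each database by a single monotone and subadditive set function. With constants allowed in queries, this is exact for first-order queries. It holds within an optimal factor of 3 for unions of conjunctive queries over all subsets of a finite set of tuples, and within a factor of 38 for conjunctive queries over all directed graphs on a finite vertex set.

For instance-independent prices, we consider buyers who choose each query after seeing earlier answers. Such a buyer can pay less than 5.5 for an $n$-bit database whose Shannon entropy price is $n$. We prove that a price cannot be undercut by adaptive replication with vanishing error if and only if it is a supremum of *capacities*, that is, of information gains maximized over all priors. This holds for any countable set of databases and any language, including randomized queries with countably many answers. When there are finitely many databases and every partition is a query, we also show that an information gain under a fixed prior resists adaptive buyers only if some Boolean query costs at least one eighth of the whole database.

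## 1 Introduction

A seller in a data market who offers individual queries must decide what each of them costs. The basic requirement is the absence of *arbitrage*: a buyer should not be able to assemble the answer to an expensive query from cheaper purchases [9, 12].

Deep and Koutris [6] characterized the prices that meet this requirement in two settings. In an *answer-dependent* scheme (APS), the price must be a monotone and subadditive function of the conflict set, separately over one semilattice for each database. In an *instance-independent* scheme (QPS), it must be a monotone and subadditive function of the partition that the query induces. Later work builds on these two characterizations [5, 7, 13].

Each of them leaves a question open. For APS, the general construction and the tradeoff lemma of [6] use a stronger property, namely that one function is monotone and subadditive over *all* sets of databases. The characterization does not say how much is lost by assuming this. For QPS, the arbitrage conditions cover only a buyer who fixes all purchases in advance. A buyer with several accounts can just as easily wait for one answer before choosing the next query.

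**Our Contribution.** We first study APS, for deterministic queries that may mention constants (Theorem 3.2).

- For first-order queries, every arbitrage-free price comes from one monotone and subadditive set function.
- For unions of conjunctive queries over all subsets of a finite set of tuples, this holds within a factor of 3, and 3 is optimal.
- For conjunctive queries over all directed graphs on a finite vertex set, it holds within a factor of 38.

In these settings, a constant-factor version of the tradeoff in [6] therefore holds for every arbitrage-free price (Corollary 3.9).

Second, we characterize the QPS that withstand adaptive buyers: they are exactly the suprema of capacities (Theorem 4.6). Compared with [6], the theorem allows randomized queries, adaptive and randomized buyers, and replication with vanishing error. It is also a construction, since any family of uncertainty measures with finite supremum gives a valid price, with no inequalities left to check. The stronger guarantee matters: with $N$ possible databases, a price that satisfies the conditions of [6] can be undercut by a factor of $N/2$ (Lemma 4.4).

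Third, we examine prices based on entropy, for finitely many databases and a deterministic language that realizes every partition. Suppose that an arbitrage-free price is an information gain under a fixed prior, that Boolean queries cost at most 1, and that the database costs $W$. Then an adaptive buyer can learn the database for $O(\log^* W)$, and this order is tight (Theorem 4.9). We also show that the uniform min-entropy price is, up to rounding, the only price on $2^n$ databases that withstands adaptive buyers while charging at most 1 per Boolean query and $n$ for the database (Theorem 4.10).

**Organization.** Section 2 fixes the notation. Sections 3 and 4 treat APS and QPS respectively. Section 5 discusses related work, and Section 6 concludes.

## 2 Notation and Framework

We use the framework of [6]. All logarithms are in base 2, and all prices are finite and non-negative.

### 2.1 Preliminaries

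Let $\mathcal I$ be a countable set of at least two finite databases. A *bundle* is a finite, possibly empty, set of queries from a language $\mathcal L$, and $B(\mathcal L)$ is the set of bundles. Queries are deterministic unless we say otherwise, and they may mention constants. We write CQ, UCQ and FO for conjunctive queries, their unions, and first-order queries with active-domain semantics.

A bundle $\mathbf Q$ induces a partition $\mathcal P_{\mathbf Q}$ of $\mathcal I$ according to its answer. The block of an answer $E$ is its *agreement set*, and the complement of the block is its *conflict set*. Agreement sets are non-empty. Since bundles can be combined, a non-empty intersection of two agreement sets is again an agreement set.

### 2.2 Arbitrage Conditions

A price has the form $p(\mathbf Q,E)$ in an APS and $p(\mathbf Q)$ in a QPS. It is *arbitrage-free* if two conditions hold:

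- **No information arbitrage:** a bundle costs at least as much as any bundle that it determines.
- **No bundle arbitrage:** the union of two bundles costs at most the sum of their prices.

In an APS, both conditions are imposed at every database, and determinacy means inclusion of the agreement sets at that database. In a QPS, determinacy means refinement of partitions. We state the known characterization in terms of agreement sets.

**Theorem 2.1** (Deep and Koutris [6]). *An APS is arbitrage-free if and only if the price is a function $g$ of the agreement set such that, for all agreement sets $A,B$,*

$$A\subseteq B\ \Rightarrow\ g(A)\ge g(B),\qquad A\cap B\ne\emptyset\ \Rightarrow\ g(A\cap B)\le g(A)+g(B).\tag{1}$$

*A QPS is arbitrage-free if and only if the price is a function of $\mathcal P_{\mathbf Q}$ that is monotone under refinement and subadditive under common refinement.*

## 3 Answer-Dependent Pricing

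In this section, $p$ is an arbitrage-free APS for a language with a non-constant query, and $g$ is the function of Theorem 2.1.

**Definition 3.1.** A price is *global* if it is obtained by applying a monotone and subadditive function $f:2^{\mathcal I}\to[0,\infty)$ to the conflict set. For $\rho\ge1$, we say that $p$ is *$\rho$-global* if $p'\le p\le\rho p'$ for some global price $p'$.

Global prices are arbitrage-free by Theorem 2.1. We now address the converse.

### 3.1 A Global Characterization of Arbitrage-Free APS

**Theorem 3.2.**

1. *For FO and any $\mathcal I$, an APS is arbitrage-free if and only if it is global.*
2. *For UCQ and $\mathcal I=2^T$, where $T$ is a finite set of at least three tuples, every arbitrage-free APS is 3-global. The constant cannot be lowered for any such $T$.*
3. *For CQ and $\mathcal I=2^{[m]\times[m]}$, where $m\ge2$, every arbitrage-free APS is 38-global.*

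We prove the theorem through a sequence of lemmas. Condition (1) says nothing about disjoint sets, and the first lemma shows that this is the only obstacle. Define

$$\kappa=\inf\{g(A)+g(B): A,B\text{ disjoint agreement sets}\},\qquad M=\sup_A g(A).$$

**Lemma 3.3.** *The largest global price below $p$ is $\min\{p,\kappa\}$. Hence $p$ is $\rho$-global if and only if $M\le\rho\kappa$.*

*Proof.* We use a capped version of the covering construction of [6, 9]. With $\inf\emptyset=\infty$, let

$$f(S)=\min\big\{\kappa,\ \inf\{g(A):A\text{ an agreement set},\ A\cap S=\emptyset\}\big\}.$$

This function is monotone, and (1) gives $f(\mathcal I\setminus A)=\min\{\kappa,g(A)\}$.

Subadditivity for $S_1,S_2$ is immediate if either set has value $\kappa$. Otherwise, take any agreement sets $A_1,A_2$ that avoid $S_1,S_2$ respectively. If they intersect, then $A_1\cap A_2$ avoids $S_1\cup S_2$. If they do not, then $\kappa\le g(A_1)+g(A_2)$. In both cases $f(S_1\cup S_2)\le g(A_1)+g(A_2)$, and we take infima.

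Finally, suppose that $f'$ defines a global price below $p$. For disjoint agreement sets $A,B$,

$$f'(\mathcal I)\le f'(\mathcal I\setminus A)+f'(\mathcal I\setminus B)\le g(A)+g(B).$$

Thus $f'\le\kappa$ everywhere. ∎

From now on, fix disjoint agreement sets $A,B$ and let $s=g(A)+g(B)$. In all three settings, singletons are agreement sets. By Lemma 3.3 and (1), it suffices to prove $g(\{D\})\le\rho s$ for every database $D$.

**Lemma 3.4.** *For FO, $g(\{D\})\le s$.*

*Proof.* Both $A\cup\{D\}$ and $B\cup\{D\}$ are defined by first-order sentences, so they are agreement sets. They cost at most $g(A)$ and $g(B)$, and their intersection is $\{D\}$. ∎

For the other two languages, order the databases by inclusion. Write ${\uparrow}D$ and ${\downarrow}D$ for the sets of supersets and subsets of $D$. Call a non-empty upper set *definable* if it is $\mathcal I$ or the set on which some Boolean query is true. For UCQ, all non-empty upper sets are definable. For CQ, the definable sets include each ${\uparrow}D$ and are closed under intersection.

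The agreement sets are exactly the non-empty intersections of a definable upper set and a lower set. Indeed, an answer asserts that some tuples are returned, which gives a definable upper set, and that no others are, which gives a lower set. Conversely, any non-empty lower set is described by negative answers to conjunctions of ground atoms.

Write $A=U_A\cap L_A$ and $B=U_B\cap L_B$ in this way, and set $U=U_A\cap U_B$ and $L=L_A\cap L_B$. Then $U$ contains the full database, $L$ contains the empty one, and $U\cap L=\emptyset$. By (1), $g(L)\le s$. Moreover,

$$g(U'\cap L')\le s\quad\text{whenever }U'\cap L'\neq\emptyset.\tag{2}$$

Here $L'\supseteq L$ is any lower set, while $U'\supseteq U$ is any upper set for UCQ and $U'=U$ for CQ. To see (2), note that $U'\cap L'$ is the intersection of the agreement sets

$$(U_A\cup U')\cap(L_A\cup L')\supseteq A\quad\text{and}\quad(U_B\cup U')\cap(L_B\cup L')\supseteq B.$$

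**Lemma 3.5.** *In the setting of Theorem 3.2(2), $g(\{D\})\le3s$.*

*Proof.* By (2), the set

$$(U\cup{\uparrow}D)\cap(L\cup{\downarrow}D)=\{D\}\cup(U\cap{\downarrow}D)\cup(L\cap{\uparrow}D)$$

costs at most $s$. If $D$ is outside $U$ or minimal in $U$, this set lies in ${\uparrow}D$, so $g({\uparrow}D)\le s$. Dually, if $D$ is outside $L$ or maximal in $L$, then $g({\downarrow}D)\le s$. Since $\emptyset\notin U$ and $T\notin L$, every tuple $t$ satisfies

$$g({\uparrow}\{t\})\le s\quad\text{and}\quad g({\downarrow}(T\setminus\{t\}))\le s.$$

Let $D\ne\emptyset,T$. If $D\notin L$, choose $t\notin D$. Then $\{D\}={\downarrow}D\cap({\uparrow}D\cup{\uparrow}\{t\})$ costs at most $2s$. If $D\in L$, then $D\notin U$, and the dual argument gives the same bound.

In particular, $g({\uparrow}(T\setminus\{t\}))\le2s$. Hence $\{T\}={\uparrow}(T\setminus\{t\})\cap{\uparrow}\{t\}$ costs at most $3s$. The case $D=\emptyset$ is dual. ∎

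**Lemma 3.6.** *In the setting of Theorem 3.2(2), some arbitrage-free price has $\kappa=1$ and $M=3$.*

*Proof.* Define $g$ by the first case that applies:

$$g(S)=\begin{cases}0&\text{if }S\supseteq\mathcal I\setminus\{\emptyset\},\\1&\text{if }S\text{ contains a database with at most one tuple},\\2&\text{if }S\ne\{T\},\\3&\text{if }S=\{T\}.\end{cases}$$

Enlarging $S$ does not increase $g(S)$. For subadditivity, let $S_1,S_2$ be agreement sets that intersect.

If $g(S_1)=0$, intersecting with $S_1$ removes at most the empty database from $S_2$. If it does remove it, then $S_2$ is a lower set with a non-empty member, and so contains a one-tuple database. Either way, $g(S_1\cap S_2)=g(S_2)$.

If both values are positive, a violation requires $g(S_1)=g(S_2)=1$ and $S_1\cap S_2=\{T\}$. Both sets then contain $T$ and are therefore upper sets. Their intersection contains a database with at most two tuples, which contradicts $|T|\ge3$.

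Thus (1) holds. The disjoint sets $\{\emptyset\}$ and $\mathcal I\setminus\{\emptyset\}$ cost 1 in total, and any two sets of price 0 intersect. Hence $\kappa=1$. ∎

**Lemma 3.7.** *In the setting of Theorem 3.2(3), $g(\{D\})\le38s$.*

*Proof.* We first show that all lower sets are cheap. Let $D_0$ be minimal in $U$, and choose an edge $e\in D_0$. Applying (2) with $L'=L\cup{\downarrow}D_0$ gives $g(\{D_0\})\le s$. Hence every agreement set containing $D_0$ costs at most $s$.

Let $L_e$ be the set of graphs without $e$. The set ${\uparrow}(D_0\setminus\{e\})\cap(\mathcal I\setminus U)$ contains $D_0\setminus\{e\}$ and lies in $L_e$. Since $\mathcal I\setminus U\supseteq L$, we get $g(L_e)\le2s$. The set ${\uparrow}\{e\}\cap(L_e\cup{\downarrow}\{e\})$ consists of the graph $\{e\}$ alone, so $g({\downarrow}\{e\})\le3s$. Therefore $\{\emptyset\}={\downarrow}\{e\}\cap L_e$ costs at most $5s$, and so does every non-empty lower set.

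We next turn to upper sets. Let $R$ be the edge relation, $O=\{(1,1)\}$, $K$ the complete loopless directed graph, and $\Lambda$ the graph of all loops.

- The query $\exists x,y\,R(x,y)$ is true on $D_0$. Its only model in ${\downarrow}O$ is $O$. Hence $g(\{O\})\le s+5s=6s$.
- The query $\exists x_1,\dots,x_m\bigwedge_{i\ne j}R(x_i,x_j)$ is true on $O$. Its only model in ${\downarrow}K$ is $K$, because without loops the $x_i$ must be distinct. Hence $g(\{K\})\le6s+5s=11s$.
- The query $\bigwedge_{a\in[m]}\exists y\,(R(a,y)\wedge R(y,y))$ is true throughout ${\uparrow}K\cap{\uparrow}O$, which costs at most $17s$. Its only model in ${\downarrow}\Lambda$ is $\Lambda$. Hence $g(\{\Lambda\})\le22s$.

Finally, $\{D\}={\uparrow}(D\cap K)\cap{\uparrow}(D\cap\Lambda)\cap{\downarrow}D$ costs at most $11s+22s+5s$. ∎

This completes the proof of Theorem 3.2. Some assumption on the language is necessary.

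**Example 3.8.** Let $\mathcal I=2^T$, and allow only queries that test one tuple. Charging for the number of distinct tuples tested is arbitrage-free, with $\kappa=2$ and $M=|T|$. By Lemma 3.3, this price is not $\rho$-global for any $\rho<|T|/2$.

### 3.2 A Tradeoff for All Arbitrage-Free APS

For global prices, it is shown in [6] that every non-constant query costs at least half the price of the database at some database. We can now drop the assumption that the price is global.

**Corollary 3.9.** *Let $p$ be an arbitrage-free APS.*

1. *In the three settings of Theorem 3.2, with $\rho=1,3,38$ respectively, all answers to a bundle except at most one cost at least $M/(2\rho)$.*
2. *For FO and finite $\mathcal I$, a single Boolean query costs at least one third of the price of the whole database at every $D\in\mathcal I$.*

*Proof.* Two different answers have disjoint agreement sets, so their prices sum to at least $\kappa\ge M/\rho$. This proves the first claim.

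For the second, let $f$ be the set function given by Theorem 3.2. Choose a minimal non-empty set $Z$ with $f(Z)\ge f(\mathcal I)/3$, and ask whether the database lies in $Z$. If $|Z|=1$, the answer either reveals the database or has conflict set $Z$. If $|Z|\ge2$, splitting $Z$ in two shows that $f(Z)<2f(\mathcal I)/3$, and so $f(\mathcal I\setminus Z)>f(\mathcal I)/3$. Both answers then cost at least $f(\mathcal I)/3$, while no price exceeds $f(\mathcal I)$. ∎

One method in [6] builds a QPS by applying a monotone and subadditive aggregate to the vector of answer-dependent prices. In the setting of the second claim, every such QPS charges at least a third of the database price for some Boolean query.

## 4 Instance-Independent Pricing

We now allow randomized queries. A bundle $\mathbf Q$ has a countable answer set and returns $y$ on $D$ with probability $\mathbf Q(y|D)$. Different purchases use independent randomness.

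By the *finite setting* we mean that $\mathcal I$ has finite size $N$ and all queries are deterministic. A language in the finite setting is *complete* if it realizes every partition of $\mathcal I$, as FO does. We then call any bundle with at most two answers Boolean.

### 4.1 Adaptive Arbitrage

As in bundle arbitrage, the buyer uses a new account for each purchase and pays the sum of the posted prices. The only change is that a purchase may depend on earlier answers.

**Example 4.1.** Let $\mathcal I=2^T$ with $|T|=n$, and let $X$ be uniform on $\mathcal I$. The Shannon price $p^H(\mathbf Q)=H(\mathbf Q(X))$ is arbitrage-free [6, 12] and charges $n$ for the database.

Suppose that the buyer knows the status of $k$ tuples. Some $r=\lceil k/2\rceil$ of them are all present or all absent. In the first case, the buyer asks for the conjunction of these tuples and one new tuple. In the second case, the buyer asks for the disjunction. The answer reveals the new tuple and costs $h(2^{-r-1})$, where $h$ is the binary entropy.

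Each $r\ge1$ occurs at most twice, and $h(x)\le x\log(e/x)$. On every database, the buyer therefore learns all $n$ tuples through Boolean UCQs for at most

$$1+2\sum_{j\ge2}2^{-j}(j+\log e)=4+\log e<5.5.$$

To formalize such attacks, define a *strategy* $\sigma$ to be a tree of bounded depth with three kinds of nodes. A *purchase node* buys a bundle and branches on the answer. A *coin node* chooses at random among finitely many children. A *leaf* outputs a value. We write $\sigma(y|D)$ for the probability of output $y$ on $D$, and $c_\sigma(D)\in[0,\infty]$ for the expected payment.

**Definition 4.2** (Adaptive arbitrage). The *replication cost* $p^*(\mathbf Q)$ is the infimum of all $c\ge0$ for which there are strategies $\sigma_1,\sigma_2,\dots$, with outputs in the answer set of $\mathbf Q$, such that

$$\lim_j\sigma_j(y|D)=\mathbf Q(y|D)\quad\text{and}\quad\limsup_j c_{\sigma_j}(D)\le c\qquad\text{for all }D,y.$$

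The price $p$ is *adaptively arbitrage-free* if $p^*=p$.

We always have $p^*\le p$. An adaptively arbitrage-free price is arbitrage-free, since information arbitrage and bundle arbitrage are special strategies. An attack must save money in expectation on *every* database, so the definition does not count the lucky outcomes known as serendipitous arbitrage [6, 12].

In the finite setting, the limits are unnecessary. Call a coin-free strategy *reduced* if all its nodes are reachable and every purchase splits the set of databases that reach it.

**Lemma 4.3.** *In the finite setting, let $p$ be arbitrage-free. For each $\mathbf Q$, some mixture of reduced strategies, each of which computes $\mathbf Q$ without error, has expected cost at most $p^*(\mathbf Q)$ on every database.*

*Proof.* By Theorem 2.1, we may use one fixed bundle for each partition. We may also assume that every output is a possible answer of $\mathbf Q$. There are then finitely many reduced strategies.

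Given any strategy, toss its coins in advance, and delete unreachable nodes and purchases that do not split. This gives a mixture of reduced strategies with the same output and no greater cost. Such mixtures form a compact simplex, on which error and cost are continuous. Hence both the limit and the infimum in Definition 4.2 are attained. In a mixture with no error, every strategy of positive weight has no error. ∎

**Lemma 4.4.** *In the finite setting, every arbitrage-free $p$ satisfies $p(\mathbf Q)\le\frac N2\,p^*(\mathbf Q)$ for non-constant $\mathbf Q$. For even $N$ and a complete language, the factor is attained.*

*Proof.* The purchases in a reduced strategy for $\mathbf Q$ jointly determine $\mathbf Q$, so their prices sum to at least $p(\mathbf Q)$. Each purchase node is reached by at least two databases. Hence $2p(\mathbf Q)\le\sum_Dc_\sigma(D)$, and we average over the mixture of Lemma 4.3.

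For tightness, divide $\mathcal I$ into pairs and charge for the number of pairs that a bundle separates. This price is monotone and subadditive, and the database costs $N/2$. The buyer learns the right pair for free and then splits it for 1. ∎

### 4.2 A Characterization of Adaptively Arbitrage-Free QPS

Let $C\subseteq\mathcal I$ be finite and non-empty. For $\nu\in[0,\infty)^C$, write $|\nu|=\sum_D\nu(D)$, and let $\nu\mathbf Q_y$ be the vector $D\mapsto\nu(D)\mathbf Q(y|D)$. We use the same notation for the output of a strategy. The following notions are standard in statistical decision theory and quantitative information flow [1, 8].

**Definition 4.5.** An *uncertainty measure* with support $C$ is a function

$$V(\nu)=\inf_{\ell\in\Gamma}\langle\nu,\ell\rangle,\qquad\emptyset\ne\Gamma\subseteq[0,\infty)^C.$$

The *information gain* and the *capacity* of $\mathbf Q$ are

$$G_V(\nu,\mathbf Q)=V(\nu)-\sum_yV(\nu\mathbf Q_y),\qquad\operatorname{cap}_V(\mathbf Q)=\sup_\mu G_V(\mu,\mathbf Q),$$

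where $\mu$ ranges over all probability distributions on $C$.

Each $\ell\in\Gamma$ is the loss vector of an available decision. As an infimum of non-negative linear functions, $V$ is positively homogeneous, countably superadditive and upper semicontinuous. Also, $0\le V(\nu)\le\beta|\nu|$ for some constant $\beta$.

**Theorem 4.6.** *Let $\mathcal I$ be countable, and let $p$ be any instance-independent price on possibly randomized bundles with countable answer sets. Then*

$$p^*(\mathbf Q)=\sup\big\{\operatorname{cap}_V(\mathbf Q):\ \operatorname{cap}_V(\mathbf R)\le p(\mathbf R)\text{ for all }\mathbf R\in B(\mathcal L)\big\}.\tag{3}$$

*Consequently, the following are equivalent:*

1. *$p$ is adaptively arbitrage-free.*
2. *$p=\sup_{V\in\mathcal V}\operatorname{cap}_V$ for a non-empty family $\mathcal V$ of uncertainty measures, each with its own finite support.*

If $p=p^*$, then (3) provides the family. Conversely, if $p=\sup_{V\in\mathcal V}\operatorname{cap}_V$, every $V\in\mathcal V$ is admissible in (3), and so $p^*\ge p$. It remains to prove the two inequalities in (3). The first follows from a potential argument of the kind used by DeGroot [8].

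**Lemma 4.7.** *If $\operatorname{cap}_V\le p$, then $\operatorname{cap}_V\le p^*$.*

*Proof.* We show by induction on the depth of $\sigma$ that $G_V(\nu,\sigma)\le\langle\nu,c_\sigma\rangle$ for all $\nu$, with the convention $0\cdot\infty=0$. At a leaf, both sides vanish.

Suppose that $\sigma$ buys $\mathbf R$ and continues with $\sigma^z$ on answer $z$. Since $\nu\sigma_y=\sum_z(\nu\mathbf R_z)\sigma^z_y$, superadditivity gives

$$\begin{aligned}G_V(\nu,\sigma)&\le G_V(\nu,\mathbf R)+\sum_zG_V(\nu\mathbf R_z,\sigma^z)\\&\le|\nu|\,p(\mathbf R)+\sum_z\langle\nu\mathbf R_z,c_{\sigma^z}\rangle=\langle\nu,c_\sigma\rangle.\end{aligned}$$

The same calculation covers a coin node, whose price is zero and whose gain is zero by homogeneity.

Now take $\sigma_j$ and $c$ as in Definition 4.2, and fix a distribution $\mu$ on $C$. For any finite set $Y_0$ of answers, upper semicontinuity and the bound $V(\nu)\le\beta|\nu|$ give

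$$\limsup_j\sum_yV(\mu(\sigma_j)_y)\le\sum_{y\in Y_0}V(\mu\mathbf Q_y)+\beta\Big(1-\sum_{y\in Y_0}|\mu\mathbf Q_y|\Big).$$

As $Y_0$ grows, the last term tends to zero. Hence $G_V(\mu,\mathbf Q)\le\liminf_jG_V(\mu,\sigma_j)\le c$, where we use that $C$ is finite. ∎

For the other inequality, we build a decision problem from a separating hyperplane, as in the comparison of experiments [3]. The uncertainty measure is then the optimal risk of a decision maker who may keep buying queries, as in sequential analysis [2].

**Lemma 4.8.** *If $0\le c<p^*(\mathbf Q)$, some uncertainty measure $V$ satisfies $\operatorname{cap}_V\le p$ and $\operatorname{cap}_V(\mathbf Q)\ge c$.*

*Proof.* We first reduce to finitely many dimensions. Let $Y$ be the answer set of $\mathbf Q$. There are finite non-empty sets $C\subseteq\mathcal I$ and $Y_0\subseteq Y$, and an $\varepsilon>0$, such that no strategy satisfies

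$$|\sigma(y|D)-\mathbf Q(y|D)|<\varepsilon\quad\text{and}\quad c_\sigma(D)<c+\varepsilon\qquad\text{for all }D\in C,\ y\in Y_0.\tag{4}$$

Otherwise, we could exhaust $\mathcal I$ and $Y$ by finite sets, let $\varepsilon\to0$, and conclude that $p^*(\mathbf Q)\le c$.

Let $\Sigma$ be the set of strategies with outputs in $Y$ and finite cost on $C$. Map each $\sigma\in\Sigma$ to its output probabilities on $C\times Y_0$ and its costs on $C$. The image is non-empty, and it is convex because of coin nodes. It avoids the open convex set defined by (4). Hence some non-zero linear functional $(u,w)$ is, on the whole image, at least its supremum over that open set.

The cost coordinates in the open set are unbounded below, so $w\ge0$. Computing the supremum, we obtain for all $\sigma\in\Sigma$

$$\langle u,\sigma\rangle+\langle w,c_\sigma\rangle\ \ge\ \langle u,\mathbf Q\rangle+c|w|+\varepsilon(\|u\|_1+|w|).$$

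The last term is positive, and costs are non-negative. We may therefore add a small positive number to every coordinate of $w$ and keep the inequality without its last term. After rescaling, $w$ becomes a distribution $\mu$ with full support on $C$.

Extend $u$ by zero outside $Y_0$. Set $\lambda(D,y)=u(D,y)/\mu(D)+b$, where the constant $b$ makes this bounded function non-negative. Define

$$\ell_\sigma(D)=c_\sigma(D)+\sum_y\sigma(y|D)\lambda(D,y),\qquad V(\nu)=\inf_{\sigma\in\Sigma}\langle\nu,\ell_\sigma\rangle.$$

The separating inequality gives the first step of

$$V(\mu)\ \ge\ c+\sum_y\langle\mu\mathbf Q_y,\lambda(\cdot,y)\rangle\ \ge\ c+\sum_yV(\mu\mathbf Q_y).$$

The second step holds because $\lambda(\cdot,y)$ is the loss vector of the strategy that outputs $y$ at once. Thus $\operatorname{cap}_V(\mathbf Q)\ge c$.

It remains to bound the capacity of an arbitrary bundle $\mathbf R$. Take a distribution $\nu$ on $C$, a finite set $Z$ of answers of $\mathbf R$, and any $\sigma^z\in\Sigma$ for $z\in Z$. Consider the strategy that buys $\mathbf R$, follows $\sigma^z$ if the answer is $z\in Z$, and otherwise stops with a fixed output. It belongs to $\Sigma$, so

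$$V(\nu)\le p(\mathbf R)+\sum_{z\in Z}\langle\nu\mathbf R_z,\ell_{\sigma^z}\rangle+(\sup\lambda)\sum_{z\notin Z}|\nu\mathbf R_z|.$$

Taking the infimum over each $\sigma^z$ and letting $Z$ grow yields $G_V(\nu,\mathbf R)\le p(\mathbf R)$. ∎

Since $V=0$ is always admissible, the two lemmas prove Theorem 4.6.

### 4.3 A Tradeoff for Fixed Priors

Theorem 4.6 maximizes the information gain over all priors. In contrast, the Shannon and guessing entropy prices of [6] have the form $p(\mathbf Q)=G_V(\mu,\mathbf Q)$ for one measure $V$ and one prior $\mu$. We call these *fixed-prior prices*. The next theorem shows that no choice of $V$ and $\mu$ repairs Example 4.1 while keeping Boolean queries cheap. As usual, $\log^*W$ is the number of times the logarithm must be applied to bring $W$ to at most 1.

**Theorem 4.9.** *In the finite setting with a complete language, let $p$ be an arbitrage-free fixed-prior price. Suppose that every Boolean query costs at most 1 and the whole database costs $W$.*

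1. *Some deterministic strategy learns every database for at most $5\log^*W+1$.*
2. *If $p$ is adaptively arbitrage-free, then $W\le8$.*

*Moreover, for every $N$ some price satisfying the hypotheses has $W=(1+\log N)/2$ and replication cost $\Omega(\log^*W)$ for the whole database.*

*Proof.* For $S\subseteq\mathcal I$, let $\mu_S$ be the vector $\mu$ with the entries outside $S$ set to zero. Define $v(S)=V(\mu_S)-\sum_{D\in S}V(\mu_{\{D\}})$. This function is non-negative, superadditive on disjoint sets, and zero on singletons. Every partition $\mathcal P$ satisfies

$$p(\mathcal P)=v(\mathcal I)-\sum_{S\in\mathcal P}v(S)\le\lceil\log|\mathcal P|\rceil,\tag{5}$$

where the inequality follows by asking for the index of the block bit by bit. In particular, $W=v(\mathcal I)$. The upper bounds use only these properties of $v$.

Adding a database $D\notin S$ to $S$ raises $v$ by at most 2. Indeed, let $S'$ be the complement of $S\cup\{D\}$. Omitting empty blocks, we have

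$$v(S\cup\{D\})-v(S)=p(\{S,\{D\},S'\})-p(\{S\cup\{D\},S'\})\le2.$$

If $W\le1$, the buyer purchases the database directly. Suppose that $W>1$. Scan the databases in any order, and close the current block as soon as its value reaches 2. This gives a partition $\mathcal P$ into $k$ blocks, each of value less than 4. By superadditivity, $2(k-1)\le W$. For $k\ge2$, we get

$$p(\mathcal P)\le\lceil\log k\rceil\le\log(2(k-1))\le\log W.$$

For $k=1$, we have $p(\mathcal P)=0\le\log W$.

A buyer who knows the block $S$ can finish by purchasing the partition that splits $S$ into singletons and leaves its complement whole. Its price is

$$v(\mathcal I)-v(\mathcal I\setminus S)=p(\{S,\mathcal I\setminus S\})+v(S)<5.$$

Two purchases thus reveal the database for at most $\log W+5$. If $p$ is adaptively arbitrage-free, then $W\le\log W+5$, and hence $W\le8$. This proves the second claim.

For the first claim, the buyer finds the block recursively. Treat the blocks of $\mathcal P$ as the new databases. For a set $\mathcal B$ of blocks, define $v'(\mathcal B)=v(\bigcup\mathcal B)-\sum_{S\in\mathcal B}v(S)$. This function has the same properties as $v$, and (5) assigns the original prices to all coarsenings of $\mathcal P$. The new total is $W'=p(\mathcal P)\le\log W$. Induction on $\log^*W$ gives the bound.

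For tightness, take the uniform prior. Let $p'$ be the Shannon price plus a fee of 1 for each non-constant bundle. This price is arbitrage-free. It is a fixed-prior price, because the fee is the gain of $V(\nu)=N\min_D\nu(D)$ and a sum of uncertainty measures is an uncertainty measure. Thus $p'/2$ satisfies the hypotheses with the stated $W$.

Let $c\ge1$ be the replication cost of the database under $p'$. By Lemma 4.3, some reduced strategy identifies the database with average cost at most $c$. At least $N/2$ databases then pay at most $2c$, and we discard the others. Each surviving database makes at most $2c$ purchases, each of entropy at most $2c$.

Suppose that after $t$ steps the survivors occupy at most $K_t$ nodes, where $K_0=1$ and a database at a leaf stays there. At each occupied purchase node, discard the databases whose answer has prior probability below $2^{-16c^2K_t}$. Entropy is the mean of the negative log-probability of the answer. By Markov's inequality, we therefore discard at most $N/(8cK_t)$ databases per node. We may take

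$$K_{t+1}=K_t\,2^{16c^2K_t}.$$

After $\lfloor2c\rfloor$ steps, at least $N/4$ databases survive, and they occupy distinct leaves. With $x_t=16c^2K_t$, we have $x_{t+1}=x_t2^{x_t}\le2^{2^{x_t}}$ and $N\le x_{\lfloor2c\rfloor}$. Hence $\log^*N\le4c+\log^*(16c^2)=O(c)$. ∎

### 4.4 Construction of Pricing Functions From Entropy

We close by determining how two other prices from [6] behave against adaptive buyers.

**Min-Entropy.** Let $\Gamma$ consist of the vectors $(-\log r(D))_{D\in C}$, where $r$ ranges over positive distributions on $C$. Then $V$ is the Shannon entropy, and $\operatorname{cap}_V(\mathbf Q)$ is the Shannon capacity of $\mathbf Q$ on $C$. By Theorem 4.6, this price is adaptively arbitrage-free. For a deterministic bundle, it is the logarithm of the number of answers on $C$, and so it can be computed with $|C|$ query evaluations. For $C=\mathcal I$, it is the uniform min-entropy price $\log|\mathcal P_{\mathbf Q}|$ of [6].

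Both this price and the uniform Shannon price charge at most 1 for a Boolean query and $n$ for an $n$-bit database. Against adaptive buyers, these two requirements leave essentially one choice.

**Theorem 4.10.** *In the finite setting with a complete language and $N=2^n$, let $p$ be adaptively arbitrage-free. If every Boolean query costs at most 1 and the database costs $n$, then every bundle satisfies*

$$\lfloor\log|\mathcal P_{\mathbf Q}|\rfloor\le p(\mathbf Q)\le\lceil\log|\mathcal P_{\mathbf Q}|\rceil.$$

*Proof.* The upper bound follows by asking for the index of the answer bit by bit.

For the lower bound, apply the minimax theorem, as in [14], to the finitely many reduced strategies that identify the database. Since no mixture of them costs less than $n$ on every database, there is a prior $\mu$ under which each has average cost at least $n$. The same holds for every deterministic strategy that identifies the database, because reducing it does not increase its cost.

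Let $j=\lfloor\log|\mathcal P_{\mathbf Q}|\rfloor$, and suppose that $p(\mathbf Q)<j$, so that $j\ge1$. Choose a set $S$ of $2^j$ databases with distinct answers. Divide $\mathcal I$ into groups of size $2^j$, one of which is $S$. Find the group with $n-j$ Boolean queries. Finish by buying $\mathbf Q$ if the group is $S$, and with $j$ more Boolean queries otherwise. This costs at most $n$ everywhere and less than $n$ on $S$. Hence $\mu(S)=0$.

Now take $D_1,D_2\in S$ and a database $D_3$ with $\mu(D_3)>0$. By Kraft's inequality, there is a prefix code with length $n+1$ for $D_1,D_2$, length $n-1$ for $D_3$, and length $n$ for all other databases. Reading the codeword with Boolean queries has average cost at most $n-\mu(D_3)<n$, a contradiction. ∎

**Tsallis Entropy.** For $q>1$ and a prior $\mu$, the Tsallis price

$$p^T_\mu(\mathbf Q)=\frac1{q-1}\Big(1-\sum_{S\in\mathcal P_{\mathbf Q}}\mu(S)^q\Big)$$

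is arbitrage-free [6]. Against adaptive buyers, it has a sharp threshold at $q=2$.

**Lemma 4.11.** *In the finite setting, $p^T_\mu$ is adaptively arbitrage-free for every prior if $q\ge2$. If $1<q<2$, this fails for the uniform prior, a complete language and all large $N$.*

*Proof.* Let $q\ge2$, and consider a reduced strategy that computes $\mathbf Q$. Identify each purchase node with the set $S$ of databases that reach it, and let $\mathbf R_S$ be its bundle. We omit nodes of probability zero.

The Tsallis price is non-negative and concave in the prior. Writing $\mu|S$ for the conditional prior, we thus have $\mu(S)\,p^T_{\mu|S}(\mathbf R_S)\le p^T_\mu(\mathbf R_S)$. The leaves refine $\mathcal P_{\mathbf Q}$, so telescoping over the tree gives

$$p^T_\mu(\mathbf Q)\le\sum_S\mu(S)^q\,p^T_{\mu|S}(\mathbf R_S)\le\sum_S\mu(S)^{q-1}p^T_\mu(\mathbf R_S)\le\sum_S\mu(S)\,p^T_\mu(\mathbf R_S).$$

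The last sum is the average cost of the strategy under $\mu$. Lemma 4.3 completes the argument.

Let $1<q<2$. The buyer tests the possible databases one at a time, in a uniformly random order. By Bernoulli's inequality, each test costs at most $q/((q-1)N)$. On every database, the expected number of tests is at most $(N+1)/2$. Since $q/2<1$, for large $N$ the expected payment is at most

$$\frac{q(N+1)}{2(q-1)N}<\frac{1-N^{1-q}}{q-1},$$

and the right-hand side is the price of the database. ∎

## 5 Related Work

Koutris et al. [9] formalized arbitrage for query pricing, and Li et al. [10] studied it for noisy linear queries. Lin and Kifer [12] distinguished several forms of arbitrage for general randomized queries and proposed functions that avoid them. The closest work to ours is that of Deep and Koutris [6], from which we take the two pricing schemes, conflict sets, partitions and the entropy prices. It underlies the QIRANA system [7] and the study of revenue maximization in [5]. Wu et al. [13] recently unified query and model pricing through Blackwell dominance. Their buyers purchase a finite list of products chosen before any answer is seen.

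Sequential replication has been studied in the economics of information. Zhong [15] and Bloedel and Zhong [4] characterize the costs that result when information is acquired optimally in stages. Li and Liu [11] compute the large-scale cost of producing one experiment by sampling another. These works evaluate the cost of a strategy under a prior belief. In our setting, the seller posts one number for each query of an arbitrary language, and the buyer must beat it on every database. This is what leads to the maximization over priors in (3).

Concave uncertainty measures, and their use in bounding sequential experiments, go back to DeGroot [8]. Maximizing the gain over priors gives the additive capacity of Alvim et al. [1]. Lemma 4.7 is an application of these ideas. The contribution of Theorem 4.6 is the converse, that capacities generate every adaptively arbitrage-free price.

## 6 Conclusion

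We strengthened the characterization of arbitrage-free pricing for both schemes. In the three settings of Theorem 3.2, every arbitrage-free APS is given by one set function, either exactly or within a constant factor. The QPS that withstand adaptive buyers are exactly the suprema of capacities. We do not know the optimal constants in Theorem 3.2(3) and Theorem 4.9(2). It would also be useful to determine which capacities can be evaluated efficiently when the set of possible databases is given implicitly.
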